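# Weighted Likelihood Policy Search with a Fixed Batch Length

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted likelihood policy search (WLPS) repeatedly refits a policy to $n$ steps of its own experience, weighting each action by the $\beta$-discounted reward that follows it. Its guarantee of improvement takes $n\to\infty$ within each update. We ask what it learns when $n$ is fixed and the updates continue forever. For tabular policies in finite ergodic Markov decision processes (MDPs), the answer is governed by $\gamma=n(1-\beta)$. For large $n$ and $\beta$ near one, the probability of ending at a suboptimal policy is $e^{-\Theta(\gamma)}$, up to constant factors. For bounded $\gamma$, an explicit negative power of the average reward is asymptotically conserved in expectation, with the same exponent in every MDP. Without discounting, the entire run amounts to a single expectation-maximization (EM) step. With a uniform prior, we obtain the long-run distribution in closed form. It favors rapidly mixing policies, even when they are the worst ones.

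## 1 Introduction

Ueno, Hayashi, Washio and Kawahara [1] introduced WLPS as a statistical form of EM policy search [2, 3]. They showed that one update is consistent and asymptotically normal as the batch length $n$ grows, and that it approaches the EM update if $\beta$ then tends to one. They left open how to choose $\beta$ for finite $n$.

In use, the limits come in another order: $n$ and $\beta$ are fixed, and the update is repeated. The experiment in [1] runs 200 iterations with $n=200$ and $\beta=0.99$. In such a range the mean of an update, of order $1-\beta+1/n$, is smaller than its noise, of order $n^{-1/2}$. Consistency of one update does not tell us where the iteration ends.

We answer this question for tabular policies. Write $\gamma=n(1-\beta)$, and let $\eta$ denote the average reward. There are three results.

1. WLPS fails with probability between $C^{-1}e^{-C\gamma}$ and $Ce^{-\gamma/C}$ (Theorem 1). As $\beta\to1$, it therefore succeeds exactly when $n\gg(1-\beta)^{-1}$. Making each update accurate would require $n\gg(1-\beta)^{-2}$.
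2. For bounded $\gamma$, the expectation of $\eta^{1-2q}$ is conserved up to $O(n^{-1/2})$ over the infinite run, where $q=q(\gamma)$ is explicit. At $\gamma=0$ we determine the full law of the final policy (Theorem 2).
3. With a uniform prior, the time spent near a deterministic policy is asymptotically proportional to $T\eta^{2q+1}$, where $T$ is the total weight of the spanning trees of its state chain (Theorem 3).

Section 2 fixes the setting. Section 3 treats WLPS, Section 4 adds the prior, and Section 5 discusses consequences and limits. The longer proofs follow the references as supporting material.

**Related Works** Štrupl et al. [4] proved that tabular reward-weighted regression converges to a global optimum, and Brun and Sun [5] gave iteration complexities. Both use exact action values. Theorem 1 allows sampled returns from one finite trajectory per update, and shows how long that trajectory must be.

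With one state and $\beta=0$, WLPS is the Wright–Fisher model with selection. Our formulas are relatives of Kimura's fixation formula [6] and of the rare-mutation stationary law [7], and comparison with a diffusion generator is the classical method there [8]. This kind of sampling drift has been studied for estimation-of-distribution algorithms [9], for policy gradients [10], and for sequence models refitted to their own output [11, 12]. The finite-sample bias of empirical conditional frequencies is also known [13]. In WLPS, the visit counts and the weights are functions of the same dependent trajectory, and their correlations enter the limit at leading order. We know of no earlier derivation of the threshold or of the exponent $q(\gamma)$.

## 2 Preliminary: tabular WLPS

Consider an MDP $(\mathcal X,\mathcal U,p,r)$. Let $\Pi$ be the set of stochastic policies, a product of simplices whose vertices are the deterministic policies $d$. Let $P_\pi$ be the state transition matrix under $\pi$.

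**Assumption 1.** *The sets $\mathcal X$ and $\mathcal U$ are finite, $|\mathcal U|\ge2$, and $r(x,u)>0$ for all $(x,u)$.*

**Assumption 2.** *For every deterministic policy $d$, the matrix $P_d$ is irreducible and aperiodic.*

These assumptions are in force throughout. Call $d$ a *modal policy* of $\pi$ if it picks a most likely action at each state. Then $P_\pi\ge P_d/|\mathcal U|$. Hence, for some $\ell$, all entries of $P_\pi^\ell$ are bounded away from zero uniformly on $\Pi$.

Write $\mu=\mu_\pi$ for the stationary distribution, and put
$$\nu_\pi(f)=\sum_{x,u}\mu_\pi(x)\pi(u|x)f(x,u),\qquad \eta(\pi)=\nu_\pi(r),\qquad \eta^*=\max_d\eta(d).$$
The weighted log-likelihood of [1] is $\sum_iQ_i^\beta\ln\pi(u_i|x_i)$ up to a constant, where $Q_i^\beta=\sum_{j=i}^n\beta^{j-i}r(x_j,u_j)$. We also allow $\beta=1$. Maximizing over $\Pi$ gives the following procedure.

**Algorithm 1** (tabular WLPS)**.** For $k=0,1,\dots$:

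1. *Draw $(x_i,u_i)_{i\le n}$ using $\pi_k$. The state $x_1$ may be chosen by any rule depending on the past.*
2. *Let $W(x,u)$ be the sum of $Q_i^\beta$ over the visits to $(x,u)$, and let $W(x)=\sum_uW(x,u)$. Set $\pi_{k+1}(u|x)=W(x,u)/W(x)$ at visited states, and leave the others unchanged.*

**Lemma 1.** *If $n\ge|\mathcal X|^2$, then almost surely $\pi_k$ is eventually equal to a deterministic policy $\pi_\infty$.*

*Proof.* Deterministic policies are absorbing. With probability bounded below independently of the past, the next batch follows a modal policy $d$ of $\pi_k$ and visits every state. In that case $\pi_{k+1}=d$. $\square$

We assume $n\ge|\mathcal X|^2$ from now on.

**Definition 1.** *Let $T_x(\pi)$ be the determinant of $I-P_\pi$ with row and column $x$ deleted. The tree weight of $\pi$ is $T(\pi)=\sum_xT_x(\pi)$.*

By the Markov chain tree theorem [14], $T_x>0$ and $\mu(x)=T_x/T$. Also, $T$ is the product of the nonzero eigenvalues of $I-P_\pi$, so it is small for chains with bottlenecks. Two properties follow from the determinant. The minor $T_x$ does not depend on the row $\pi(\cdot|x)$. Both $T$ and $T\eta=\sum_xT_x\sum_u\pi(u|x)r(x,u)$ are affine in each row separately.

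## 3 Long-run behavior of WLPS

### 3.1 Expansion of one update

Normalize the discount weights by
$$B=\sum_{1\le i\le j\le n}\beta^{j-i},\qquad \kappa_{ij}=\frac{\beta^{j-i}}{B}\ \ (i\le j),\qquad \kappa_{ij}=0\ \ (i>j).$$
Put $a_i=\sum_j\kappa_{ij}$ and $b_j=\sum_i\kappa_{ij}$, and define
$$s=\frac nB,\qquad v=\sum_ia_i^2,\qquad c=\sum_ia_ib_i,\qquad q_n=\frac{s-c}{v}.$$

Let $w_j=\sum_{t=0}^{j-1}\beta^t$. Then $Bb_j=Ba_{n+1-j}=w_j$. Since $w_j$ is nondecreasing and concave in $j$, we have $nw_n/2\le B\le nw_n$. Moreover, $n/(1+\gamma)\le w_n\le n/\max(1,\gamma)$. Consequently
$$\frac{\max(1,\gamma)}n\le s\le\frac{2(1+\gamma)}n,\qquad a_i,b_i,c,v\le\frac2n,\qquad v\ge\frac1n. \tag{1}$$
Also $s\le1$, and each of $\kappa_{ij}$, $|a_{i+1}-a_i|$ and $|b_{i+1}-b_i|$ is at most $s/n$.

For $\alpha=(x,u)$, write $\pi_\alpha=\pi(u|x)$ and
$$h_\alpha=\pi_\alpha(1-\pi_\alpha),\qquad H=\sum_\alpha h_\alpha,\qquad \phi_\alpha(x',u')=1\{x'=x\}\big(1\{u'=u\}-\pi_\alpha\big).$$
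For a function $F$ that is smooth near $\Pi$, let $D_\alpha F=\partial_\alpha F-\sum_{u'}\pi(u'|x)\partial_{x,u'}F$. This is the derivative of $F$ when row $x$ is moved toward action $u$.

**Definition 2.** *With $x$ denoting the state of $\alpha$, let*
$$\mathcal WF=\sum_{\alpha,\alpha'}\frac{\pi_\alpha\phi_{\alpha'}(\alpha)}{2\mu(x)}\partial_\alpha\partial_{\alpha'}F,\qquad \Gamma(F,G)=\sum_\alpha\frac{\pi_\alpha}{\mu(x)}D_\alpha F\,D_\alpha G,$$
$$\mathcal L_qF=\mathcal WF+\Gamma\big(\ln(T\eta^q),F\big).$$

These expressions involve only derivatives along $\Pi$. They vanish at the vertices. Hence they are $O(H)$, since $\pi$ is within distance $O(H)$ of a modal policy.

**Lemma 2.** *Let $\pi'$ be the update of $\pi$. For every smooth $F$,*
$$\big|\mathbb EF(\pi')-F(\pi)-v\,\mathcal L_{q_n}F(\pi)\big|\le C s^{3/2}\sum_{\alpha:\ \partial_\alpha F\not\equiv0}h_\alpha . \tag{2}$$
*The constant depends only on the MDP and on the derivatives of $F$ up to third order. It does not depend on $n$, $\beta$, $\pi$ or $x_1$.*

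Section A contains the proof. The factors $h_\alpha$ make the error vanish as the policy becomes deterministic, which lets us sum it over infinitely many iterations.

### 3.2 Convergence to an optimal policy

**Theorem 1.** *Suppose that $\pi_0$ has full support and that some deterministic policy is suboptimal. There are $\beta_0<1$, $n_0$ and $C$, depending only on the MDP and $\pi_0$, such that for all $\beta\in[\beta_0,1]$ and $n\ge n_0$,*
$$C^{-1}e^{-Cn(1-\beta)}\ \le\ \mathbb P\big(\eta(\pi_\infty)<\eta^*\big)\ \le\ Ce^{-n(1-\beta)/C}.$$

Section B contains the proof, which does not need a unique optimal policy. Along any sequence with $n\to\infty$ and $\beta\to1$, the success probability thus tends to one if and only if $\gamma\to\infty$.

### 3.3 The final policy for bounded $\gamma$

Define
$$q(\gamma)=\frac{2\gamma^2-4\gamma+4-4e^{-\gamma}}{2\gamma-3+4e^{-\gamma}-e^{-2\gamma}},\qquad q(0)=1. \tag{3}$$
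The numerator and denominator vanish at zero together with their first derivatives. Their second derivatives are $4(1-e^{-\gamma})$ and $4e^{-\gamma}(1-e^{-\gamma})$. Hence $1\le q(\gamma)\le e^\gamma$. For large $\gamma$, we have $q(\gamma)=\gamma-\frac12+O(1/\gamma)$.

Associate with $\pi_0$ the weights
$$m(d)=\frac{T(d)}{T(\pi_0)}\prod_x\pi_0(d(x)|x).$$
Because $T$ and $T\eta$ are affine in each row, $\sum_dm(d)=1$ and $\sum_dm(d)\eta(d)=\eta(\pi_0)$.

**Theorem 2.** *Fix $\bar\gamma<\infty$ and write $q=q(\gamma)$. The following hold uniformly in $\gamma\le\bar\gamma$ and $\pi_0\in\Pi$.*

*(a) For every stopping time $\zeta\le\infty$ of the iteration,*
$$\mathbb E\big[\eta(\pi_\zeta)^{1-2q}\big]=\eta(\pi_0)^{1-2q}+O(n^{-1/2}).$$

*(b) For every deterministic policy $d$,*
$$\mathbb P(\pi_\infty=d)\le m(d)\big(\eta(d)/\eta(\pi_0)\big)^{q}+O(n^{-1/2}).$$

*(c) For every deterministic policy $d$,*
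$$\mathbb P(\pi_\infty=d)=\frac{m(d)\eta(d)}{\sum_{d'}m(d')\eta(d')}+O(\gamma+n^{-1/2}).$$

*Proof.* We first record two exact identities. Put $\Psi=T\eta^q$. For $J\subseteq\mathcal X\times\mathcal U$, let $\psi_J=\prod_{\alpha\in J}\pi_\alpha$, and let $j_x$ be the number of elements of $J$ at state $x$.

**Lemma 3.** *For smooth $\varphi:(0,\infty)\to\mathbb R$,*
$$\mathcal L_q\varphi(\eta)=\Gamma(\eta,\eta)\Big[\tfrac12\varphi''(\eta)+\frac q\eta\varphi'(\eta)\Big], \tag{4}$$
$$\mathcal L_q\frac{\psi_J}{\Psi}=-\Big[\sum_x\frac{j_x(j_x-1)}{2\mu(x)}+\frac{q(q-1)}2\Gamma(\ln\eta,\ln\eta)\Big]\frac{\psi_J}{\Psi}. \tag{5}$$

To prove the lemma, note that $\mathcal W(FG)=F\mathcal WG+G\mathcal WF+\Gamma(F,G)$. Thus
$$\mathcal W(\Psi F)=\Psi\mathcal L_qF+F\,\mathcal W\Psi. \tag{6}$$
The operator $\mathcal W$ differentiates twice within one row, so it annihilates $T$ and $T\eta$. Equation (6) with $q=0$ gives $\mathcal L_0\eta=0$, and (4) follows by the chain rule. It also gives
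$$\mathcal W\Psi=T\mathcal L_0\eta^q=\tfrac12q(q-1)\Gamma(\ln\eta,\ln\eta)\Psi.$$
Direct differentiation yields $\mathcal W\psi_J=-\sum_x\frac{j_x(j_x-1)}{2\mu(x)}\psi_J$. Taking $F=\psi_J/\Psi$ in (6) proves (5).

For the theorem, we may assume that $n$ is large. Let $w(t)=\int_0^te^{-\gamma t'}dt'$. Then $w_j/n=w(j/n)+O(1/n)$, so
$$q_n=\frac{n\sum_jw_j-\sum_jw_jw_{n+1-j}}{\sum_jw_j^2}=\frac{\int_0^1w(t)\,dt-\int_0^1w(t)w(1-t)\,dt}{\int_0^1w(t)^2dt}+O(1/n).$$
The ratio of integrals evaluates to (3). Lemma 2 therefore gives
$$\mathbb EF(\pi')-F(\pi)=v\mathcal L_qF(\pi)+O\big(n^{-3/2}H(\pi)\big). \tag{7}$$

The function $H$ is twice the sum of $\psi_J$ over pairs of actions at one state. Since $q\ge1$, equation (5) shows that $G=H/\Psi$ satisfies $\mathcal L_qG\le-G$. By (1) and (7), $\mathbb EG(\pi')\le(1-\frac1{2n})G(\pi)$. Hence
$$\mathbb EH(\pi_k)\le Ce^{-k/(2n)},\qquad \sum_{k\ge0}\mathbb EH(\pi_k)\le Cn.$$
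The absolute errors in (7) thus have total expectation $O(n^{-1/2})$. By optional stopping and bounded convergence, $\mathcal L_qF\le0$ implies
$$\mathbb EF(\pi_\zeta)\le F(\pi_0)+O(n^{-1/2}).$$

For (a), apply this to $F=\pm\eta^{1-2q}$, using (4). For (b), identify $d$ with its graph and take $F=\psi_d/\Psi$, using (5) and $F(\pi_\infty)=1\{\pi_\infty=d\}/\Psi(d)$. Finally, $q=1+O(\gamma)$, so (b) gives the upper bound in (c). The matching lower bound follows because both distributions sum to one. $\square$

The main term in (c) is one reward-weighting step of EM [2], applied to the distribution $m$. However long its batches are, undiscounted WLPS achieves only this one step over its whole run.

The bracket in (4) is the generator of a Bessel process of dimension $2q+1$, which explains the exponent in (a). Stopping when the reward first falls to a fraction $\theta<1$ of its initial value gives
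$$\mathbb P\big(\min_k\eta(\pi_k)\le\theta\,\eta(\pi_0)\big)\le\theta^{2q-1}+O(n^{-1/2}).$$
This replaces monotonic improvement at a fixed batch length. Its main term does not depend on the MDP.

## 4 WLPS with a prior

Algorithm 1 can lose an action forever, so one might expect a prior to remove the failure. Priors are combined with the weighted likelihood in [1, Section 4]. Under a uniform prior on $\Pi$, the weighted posterior is a product of Dirichlet distributions. Its mean keeps every action available.

**Algorithm 2** (WLPS with a uniform prior)**.** *Proceed as in Algorithm 1, but at every state set*
$$\pi_{k+1}(u|x)=\frac{W(x,u)+1}{W(x)+|\mathcal U|}.$$

**Theorem 3.** *Let $\rho$ be the distribution on deterministic policies given by*
$$\rho(d)\ \propto\ T(d)\,\eta(d)^{2q(\gamma)+1}.$$
*For every Lipschitz function $\varphi$ on $\Pi$, the iterates of Algorithm 2 satisfy*
$$\limsup_{K\to\infty}\Big|\frac1K\sum_{k<K}\mathbb E\varphi(\pi_k)-\sum_d\rho(d)\varphi(d)\Big|=O(n^{-1/2}),$$
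*uniformly in $\gamma\le\bar\gamma$ and $\pi_0$.*

Section C contains the proof. Algorithm 2 thus samples from a Gibbs distribution with objective $(2q+1)\ln\eta+\ln T$. The second term does not involve the reward. It comes from the effect of actions on the visit counts by which the update divides.

**Example** Take two states with rewards 1 and 3. From the first state, both actions move to the second with probability $\varepsilon<1/2$. In the second, the action *stay* exits with probability $\varepsilon$, and *leave* exits with probability $1/2$. Staying is optimal, with $T=2\varepsilon$ and $\eta=2$. Leaving has $T=\frac12+\varepsilon$ and $\eta=(1+6\varepsilon)/(1+2\varepsilon)$.

Only two values of $\eta(d)$ occur, so Theorem 2(a) determines the limiting success probability for every $\gamma$. For $\varepsilon=0.01$ and uniform $\pi_0$, the formulas give these limits as $n\to\infty$.

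| $\gamma$ | $q(\gamma)$ | Algorithm 1: probability of ending at *stay* | Algorithm 2: share of time near *stay* |
|---|---|---|---|
| 0 | 1 | 0.07 | 0.22 |
| 2 | 2.27 | 0.13 | 0.60 |

A coin flip would pick *stay* with probability 0.5. For any fixed $\gamma$, Theorems 2(b) and 3 show that both quantities tend to zero as $\varepsilon\to0$.

## 5 Discussion

### 5.1 Choice of the discount factor

When $n\to\infty$ is taken first, moving $\beta$ toward one brings WLPS closer to EM. At a fixed batch length, it also weakens the preference for reward relative to sampling drift. For $\beta_0\le\beta<1$, Theorem 1 shows that a small failure probability $\xi$ needs a batch length of order $\ln(1/\xi)/(1-\beta)$, and that this order suffices.

Theorem 2(b) shows how the requirement grows with the problem. Suppose that transitions do not depend on actions, $\pi_0$ is uniform, and the optimal policy is unique. A limiting success probability of at least $1/2$ then requires
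$$q(\gamma)\ge\frac{|\mathcal X|\ln|\mathcal U|-\ln2}{\ln(\eta^*/\eta(\pi_0))}.$$

### 5.2 Parametric policies and model selection

Our results concern tabular policies and one trajectory per update, and we have not identified the sharp constant in the exponent of Theorem 1. The experiment in [1] has $\gamma=2$, but it uses continuous states and selects among parametric models, so our theorems do not cover it. Lemma 3 relies on varying each row of the policy separately. What replaces it when states share parameters remains open.

## Supporting material

Write $z_i=(x_i,u_i)$, and let $1_x$ be the indicator of state $x$. Constants $C$ may change between lines.

*Mixing.* The uniform lower bound on $P_\pi^\ell$ gives $\mu\ge1/C$ and $|\mathbb P(x_i=x)-\mu(x)|\le Ce^{-i/C}$. It also lets us couple any two trajectories of $\pi$ so that they agree after a time with a uniformly exponential tail.

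We use McDiarmid's inequality for Markov chains [15, Corollary 2.11 and Remark 2.12]. If changing $z_l$ changes $G(z_{1:n})$ by at most $e_l$, then, for any initial law,
$$\mathbb P(|G-\mathbb EG|\ge t)\le2\exp\Big(-\frac{2t^2}{9t_{\rm mix}\sum_le_l^2}\Big). \tag{8}$$
Here $t_{\rm mix}$ is the mixing time of $(z_l)$, which is bounded uniformly on $\Pi$.

*Advantages.* For $f$ on $\mathcal X\times\mathcal U$, let $V_f(x)=\sum_{l\ge1}\mathbb E[f(z_l)-\nu_\pi(f)\mid x_1=x]$, and
$$A_f^\pi(x,u)=f(x,u)-\nu_\pi(f)+\sum_yp(y|x,u)V_f(y)-V_f(x).$$
This is smooth in $\pi$. The Poisson equation $\sum_u\pi(u|x)A_f^\pi(x,u)=0$ implies $|\pi_\alpha A_f^\pi(\alpha)|\le Ch_\alpha$. Averaging $A_f^\pi$ under another policy $\tilde\pi$, and then differentiating, gives the standard identities
$$\nu_{\tilde\pi}(f)-\nu_\pi(f)=\nu_{\tilde\pi}(A_f^\pi),\qquad D_\alpha\nu_\pi(f)=\mu(x)A_f^\pi(\alpha). \tag{9}$$

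### A Proof of Lemma 2

Write $X=\mathcal O(e)$ if $\|X\|_{L^j}\le C_je$ for every finite $j$, uniformly in $n,\beta,\pi,x_1$ and all time indices. Such bounds add by Minkowski's inequality and multiply by Hölder's.

**Step 1: concentration.** Define
$$R_l=\sum_j\kappa_{lj}r(z_j),\qquad N_j(f)=\sum_l\kappa_{lj}f(z_l),\qquad S(f)=\sum_lf(z_l)R_l.$$
The increment $\Delta=\pi'-\pi$ satisfies
$$\Delta_\alpha=\frac{S(\phi_\alpha)}{S(1_x)}=\sum_i\phi_\alpha(z_i)\omega_i,\qquad \omega_i=\frac{1_x(z_i)R_i}{S(1_x)}\in[0,1],$$
with $0/0=0$.

By (8) and mixing, $\sum_le_l(f(z_l)-\nu(f))=\mathcal O(\|e\|_2)$ for deterministic weights $e$ and bounded $f$. Each row and column of $\kappa$ has squared norm at most $2s/n^2$. Therefore
$$R_l=\eta a_l+\mathcal O(\sqrt s/n),\quad N_j(f)=\nu(f)b_j+\mathcal O(\sqrt s/n),\quad S(f)=\eta\nu(f)+\mathcal O(\sqrt s). \tag{10}$$

Since $S(1_y)\ge(\min r)\sum_la_l1_y(z_l)$, all denominators $S(1_y)$ exceed $1/C$ outside an event of probability $Ce^{-n/C}$. The ratios $\Delta_\alpha$ and $\omega_i$ are always bounded, and all error scales below are at least $n^{-3}$. We may thus ignore this event when expanding these ratios. In particular, $\nu(\phi_\alpha)=0$ gives $\Delta=\mathcal O(\sqrt s)$.

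**Step 2: extracting the factor $h_\alpha$.** We use a discrete integration by parts, as in Stein's method. Fix $i$ and $\alpha=(x,u)$ with $0<\pi_\alpha<1$. Construct two infinite trajectories $z^+$ and $z^-$ that share an ordinary history up to $x_i$.

If $x_i\ne x$, they continue together under $\pi$. If $x_i=x$, then $z^+$ takes action $u$, while $z^-$ draws from $\pi(\cdot|x)$ conditioned to avoid $u$. Both then follow $\pi$. We couple them to agree from time $i+\tau$ on, where $\mathbb P(\tau>t)\le Ce^{-t/C}$.

Step 1 applies to each trajectory, by splitting every linear sum into its parts before, at and after time $i$. Write $\delta G=G(z^+)-G(z^-)$. Conditioning on $u_i$ gives
$$\mathbb E[\phi_\alpha(z_i)G]=h_\alpha\,\mathbb E[\delta G]. \tag{11}$$
Let $\sigma(f)=\sum_{l\ge i}\delta f(z_l)$, which is $\mathcal O(1)$. Summing (11) over $G=f(z_l)$ gives
$$h_\alpha\,\mathbb E\sigma(f)=\mathbb P(x_i=x)\,\pi_\alpha A_f(\alpha). \tag{12}$$

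**Step 3: expanding the differences.** Put $e_i=\sqrt s+1/(n-i+1)$, so that $\sum_ie_i\le Cn\sqrt s$. Truncating $\sigma(f)$ at time $n$ changes it by at most $C\tau^2/(n-i+1)$. Also, $1-\beta^t\le ts$. Hence
$$\delta R_i=\frac sn\big(\sigma(r)+\mathcal O(e_i)\big).$$

Next, we have the exact identity
$$\delta S(f)=\sum_l\delta f(z_l)\,R_l^++\sum_jN_j^-(f)\,\delta r(z_j).$$
Only indices $i+t$ with $0\le t<\tau$ contribute. By (10) and Hölder's inequality,
$$\big\|1\{\tau>t\}(R_{i+t}^+-\eta a_i)\big\|_{L^j}\le C_je^{-t/C_j}(\sqrt s+ts)/n,$$
and the same bound holds with $N_{i+t}^-(f)-\nu(f)b_i$ in the parentheses. Summing over $t$ gives
$$\delta S(f)=\eta a_i\sigma(f)+\nu(f)b_i\sigma(r)+\mathcal O(e_i/n).$$

Now apply $\delta(X/Y)=\delta X/Y^+-X^-\delta Y/(Y^+Y^-)$. On $\{x_i=x\}$ we have $\omega_i^-=a_i/\mu(x)+\mathcal O(\sqrt s/n)$, and
$$\delta\omega_i=\frac1{\mu(x)}\Big[\Big(\frac sn-a_ib_i\Big)\frac{\sigma(r)}\eta-a_i^2\frac{\sigma(1_x)}{\mu(x)}\Big]+\mathcal O(se_i/n), \tag{13}$$
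$$\delta\Delta_{\alpha'}=\frac{a_i\,\sigma(\phi_{\alpha'})}{\mu(x')}+\mathcal O(e_i/n),\qquad \alpha'=(x',u'). \tag{14}$$
Off that event, all differences and all $\sigma(f)$ vanish.

**Step 4: summation.** Write
$$F(\pi')-F(\pi)=\sum_\alpha\Delta_\alpha g_\alpha,\qquad g_\alpha=\int_0^1\partial_\alpha F(\pi+t\Delta)\,dt.$$
Taylor's formula gives
$$g_\alpha^+=\partial_\alpha F(\pi)+\mathcal O(\sqrt s),\qquad \delta g_\alpha=\sum_{\alpha'}\big(\tfrac12\partial_\alpha\partial_{\alpha'}F(\pi)+\mathcal O(\sqrt s)\big)\delta\Delta_{\alpha'}.$$
By (11),
$$\mathbb E[\Delta_\alpha g_\alpha]=h_\alpha\sum_i\mathbb E\big[\delta\omega_i\,g_\alpha^++\omega_i^-\,\delta g_\alpha\big].$$

Insert (13) and (14), and use (12). The errors sum to $O(h_\alpha s^{3/2})$. Replacing $\mathbb P(x_i=x)$ by $\mu(x)$ costs only $O(h_\alpha s/n)$ in total. Finally, $A_{\phi_{\alpha'}}=\phi_{\alpha'}$, because $\phi_{\alpha'}$ has mean zero at every state. We obtain
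$$\mathbb E[\Delta_\alpha g_\alpha]=\pi_\alpha\Big[(s-c)\frac{A_r(\alpha)}\eta-v\frac{A_{1_x}(\alpha)}{\mu(x)}\Big]\partial_\alpha F+v\sum_{\alpha'}\frac{\pi_\alpha\phi_{\alpha'}(\alpha)}{2\mu(x)}\partial_\alpha\partial_{\alpha'}F+O(h_\alpha s^{3/2}). \tag{15}$$
If $\pi_\alpha\in\{0,1\}$ or $\partial_\alpha F\equiv0$, the left side and the main terms are all zero.

By (9), $A_r(\alpha)/\eta=D_\alpha\ln\eta/\mu(x)$. Since $T_x$ does not depend on row $x$,
$$A_{1_x}(\alpha)=D_\alpha\ln\mu(x)=-D_\alpha\ln T.$$
Sum (15) over $\alpha$. In the first-order term, $\partial_\alpha F$ may be replaced by $D_\alpha F$, because $\sum_u\pi(u|x)D_{x,u}G=0$ for every $G$. The result is (2). $\square$

### B Proof of Theorem 1

By (1), we can make $s$ as small as needed through the choice of $\beta_0$ and $n_0$. Equation (15) with $F=\pi_\alpha$ gives
$$\mathbb E\Delta_\alpha=sY_\alpha(\pi)+O\big((s^{3/2}+1/n)h_\alpha\big),\qquad Y_\alpha(\pi)=\frac{\pi_\alpha A_r^\pi(\alpha)}{\eta(\pi)}. \tag{16}$$

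Let $d^*$ attain $\eta^*$, and put $A^*=A_r^{d^*}$. By (9), $A^*\le0$, since otherwise changing one action would improve $d^*$. Define
$$\mathcal N=\{\alpha:A^*(\alpha)<0\},\qquad Z(\pi)=\sum_{\alpha\in\mathcal N}\pi_\alpha.$$
Again by (9), $Z/C\le\eta^*-\eta\le CZ$. In particular, $\mathcal N$ is nonempty.

**Upper bound.** We may assume that $\gamma$ exceeds any fixed constant. Recall that $1/n\le s/\gamma$.

*Contraction near the optimum.* If $Z(\pi)=0$, the solution of the Poisson equation for $d^*$ also solves it for $\pi$, so $A_r^\pi=A^*$. By compactness, there are $\varepsilon\in(0,1/3)$ and $\lambda\in(0,1)$ such that $Y_\alpha\le-2\lambda\pi_\alpha$ for all $\alpha\in\mathcal N$ whenever $Z\le3\varepsilon$. Then (16) gives
$$\mathbb EZ(\pi')\le(1-\lambda s)Z(\pi)\qquad\text{if }Z(\pi)\le3\varepsilon. \tag{17}$$

*The mean flow.* The flow $\dot\pi=Y(\pi)$ preserves $\Pi$ and full support. We use the usual potential for natural policy gradient [16]. By (9),
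$$\frac{d}{dt}\sum_x\mu_{d^*}(x)\ln\pi(d^*(x)|x)=\frac{\eta^*-\eta}{\eta}\ge\frac ZC.$$
The potential is nonpositive, so the flow from $\pi_0$ reaches $\{Z\le\varepsilon\}$. Also, $\dot Z\le-2\lambda Z$ on $\{Z\le3\varepsilon\}$. We can therefore fix $t_0\ge1/\lambda$ such that $Z\le\varepsilon$ at all times $t\ge t_0$, both from $\pi_0$ and from every point with $Z\le2\varepsilon$.

*Tracking the flow.* Changing one $z_l$ changes $S(f)$ by at most $C/n$. Moreover, $\mathbb ES(1_x)\ge1/C$ for large $n$. From $\Delta_\alpha S(1_x)=S(\phi_\alpha)$ and $|\Delta_\alpha|\le1$, we get
$$|\Delta_\alpha\,\mathbb ES(1_x)-\mathbb ES(\phi_\alpha)|\le|S(1_x)-\mathbb ES(1_x)|+|S(\phi_\alpha)-\mathbb ES(\phi_\alpha)|.$$
By (8), $\Delta_\alpha$ is sub-Gaussian about a constant, and hence about its mean, with variance proxy $C/n$.

Consider a block of $K=\lceil t_0/s\rceil$ iterations, and let $M_k$ be the martingale of its centered increments. By (16) and the discrete Grönwall inequality, the iterates stay within
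$$C\big(\max_{k\le K}|M_k|+\sqrt s+1/\gamma\big)$$
of the flow from the start of the block, read at times $ks$. The total variance proxy is $CK/n\le C/\gamma$. By the exponential maximal inequality, with probability at least $1-Ce^{-\gamma/C}$, the two values of $Z$ differ by at most $\varepsilon$ throughout the block.

*The infinite run.* Let $\zeta$ be the first $k\ge K$ with $Z(\pi_k)>3\varepsilon$, and put $k_1=(1+\lceil\gamma\rceil)K$. Suppose that all blocks up to $k_1$ track the flow. Then each ends with $Z\le2\varepsilon$, and $\zeta>k_1$. Hence
$$\mathbb P(\zeta\le k_1)\le C(2+\gamma)e^{-\gamma/C}.$$
By (17),
$$\mathbb E[Z(\pi_{k_1});\,\zeta>k_1]\le3\varepsilon(1-\lambda s)^{\lceil\gamma\rceil K}\le3\varepsilon e^{-\gamma}.$$
The maximal inequality for the stopped nonnegative supermartingale $Z$ then gives $\mathbb P(k_1<\zeta<\infty)\le e^{-\gamma}$. If $\zeta=\infty$, then $Z(\pi_\infty)$ is an integer below one, so $\pi_\infty$ is optimal. This proves the upper bound.

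**Lower bound.** Now $\gamma\ge0$ is arbitrary. Fix $\alpha=(x,u)\in\mathcal N$, and write $y=\pi_\alpha$ and $h=y(1-y)$. By (16), $|\mathbb E\Delta_\alpha|\le C_1sh$ at every policy. Put $L=4C_1+2$. We may assume that $Ls\le1/2$, and that under any policy a batch misses $x$ with probability at most $1/2$.

Define a new law $\tilde{\mathbb P}$ for the sequence of batches. The update rule is unchanged, but each batch is drawn from the policy $\tilde\pi$ that agrees with $\pi$ except for
$$\tilde\pi(u'|x)=(1-Lsy)\pi(u'|x)+Lsy\,1\{u'=u\}.$$
Then $\tilde y=y+Lsh$ and $\tilde y(1-\tilde y)\le2h$. On a given batch, the updates of $\pi$ and $\tilde\pi$ agree unless $x$ is missed. In that case their $\alpha$-coordinates differ by $Lsh$. Therefore
$$\tilde{\mathbb E}y'\ge y+Lsh-2C_1sh-\tfrac12Lsh=y+sh.$$

Thus $y_k$ is a bounded submartingale, and $\sum_k\tilde{\mathbb E}h_k\le1/s$. It converges to 0 or 1, and the event $E=\{y_k\to1\}$ satisfies $\tilde{\mathbb P}(E)\ge y_0$.

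Each visit to $x$ contributes relative entropy at most $(\tilde y-y)^2/h=L^2s^2h$, read as zero when $h=0$. By the chain rule and (1),
$$\mathrm{KL}(\tilde{\mathbb P}\,\|\,\mathbb P)\le nL^2s^2\sum_k\tilde{\mathbb E}h_k\le L^2ns\le2L^2(1+\gamma).$$
Data processing gives $\tilde{\mathbb P}(E)\ln(1/\mathbb P(E))\le\mathrm{KL}(\tilde{\mathbb P}\|\mathbb P)+\ln2$. Hence $\mathbb P(E)\ge e^{-C(1+\gamma)}$. On $E$, the final policy uses $\alpha\in\mathcal N$ and is suboptimal. $\square$

### C Proof of Theorem 3

We may assume that $n$ is large. By (1), $B$ is of order $n^2$.

**Step 1: the effect of the prior.** Let $\pi'$ and $\pi''$ be the updates of Algorithms 1 and 2 on the same batch. By Step 1 of Section A,
$$\pi''_\alpha-\pi'_\alpha=\frac{1-|\mathcal U|\pi'_\alpha}{BS(1_x)+|\mathcal U|}=\frac1B\Big[\frac{1-|\mathcal U|\pi_\alpha}{\eta\mu(x)}+\mathcal O(n^{-1/2})\Big].$$
Define $\mathcal MF=\sum_\alpha D_\alpha F/(\eta\mu(x))$. Together with (7), this gives
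$$\mathbb EF(\pi'')-F(\pi)=v\mathcal L_qF+B^{-1}\mathcal MF+O\big(n^{-3/2}H+B^{-1}n^{-1/2}\big). \tag{18}$$

Let $\langle\cdot\rangle$ denote integration against any weak limit point of the time-averaged laws of $\pi_k$, with $n$ fixed. The left side of (18) telescopes, so its time average tends to zero. Take $F=H/\Psi$, for which $\mathcal L_qF\le-F$. We find
$$\langle H\rangle\le Cn/B\le C/n. \tag{19}$$
Substituting this back into (18) gives, for every smooth $F$,
$$\langle Bv\,\mathcal L_qF+\mathcal MF\rangle=O(n^{-1/2}). \tag{20}$$

**Step 2: reduction to the edges of $\Pi$.** Let $H_2$ be the sum of $\psi_J$ over all $J$ consisting of three actions at one state, or of two actions at each of two states. For $F=H_2/\Psi$, equation (5) gives $\mathcal L_qF\le-F$. At any vertex, each such $\psi_J$ has at least two vanishing factors. Thus $\mathcal MF$ vanishes at the vertices and is $O(H)$. By (19) and (20),
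$$Bv\langle H_2\rangle=O(n^{-1/2}). \tag{21}$$

Every smooth $\Phi$ that vanishes on all edges of $\Pi$ is $O(H_2)$. To see this, use as coordinates the probabilities $t_1,\dots,t_N$ of the actions not chosen by a modal policy of $\pi$. Then $\Phi$ vanishes on the coordinate axes. With $\mathbf e_j$ the unit vectors,
$$\Phi(t)=\sum_j\big[\Phi(t_1,\dots,t_j,0,\dots)-\Phi(t_1,\dots,t_{j-1},0,\dots)-\Phi(t_j\mathbf e_j)+\Phi(0)\big].$$
Each bracket is a mixed second difference, of size $O(t_j\sum_{i<j}t_i)$. Modal actions have probability at least $1/|\mathcal U|$, so $t_it_j\le|\mathcal U|^2H_2$ for $i\ne j$. This proves the claim.

Combining it with (20) and (21), we conclude that
$$\langle\mathcal MF\rangle=O(n^{-1/2})\quad\text{whenever }\mathcal L_qF=0\text{ on all edges}. \tag{22}$$

**Step 3: a reversible chain on the vertices.** An edge joins policies $d\sim d'$ that differ at one state $x$. Parametrize it by $t=\pi(d'(x)|x)$. On this edge,
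$$\mathcal L_qF=\frac{t(1-t)}{2\mu(x)\Psi^2}\big(\Psi^2F'\big)'.$$
Put $\Lambda_{dd'}=\int_0^1\Psi^{-2}dt$. Given values $f(d)$ at the vertices, the function
$$f(d)+\frac{f(d')-f(d)}{\Lambda_{dd'}}\int_0^t\Psi^{-2}$$
solves $\mathcal L_qF=0$ on the edge. It differs from linear interpolation by $t(1-t)\chi_{dd'}(t)$, with $\chi_{dd'}$ smooth. Orient each edge once. The smooth function
$$F_f=\sum_df(d)\psi_d+\sum_{\text{edges }(d,d')}\psi_d\,\psi_{d'}\,\chi_{dd'}\big(\pi(d'(x)|x)\big)$$
has these restrictions on all edges, so (22) applies to it.

At a vertex, using $\mu(x)T=T_x$, we get
$$\mathcal MF_f(d)=\frac1{T(d)\eta(d)^{2q+1}}\sum_{d'\sim d}\frac{f(d')-f(d)}{T_x(d)\,\Lambda_{dd'}}=:\mathcal Kf(d),$$
where $x$ is the state at which $d$ and $d'$ differ. Since $T_x(d)=T_x(d')$, the coefficients in the sum are symmetric. Hence $\mathcal K$ is an irreducible Markov generator, reversible with respect to $\rho$.

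Let $\bar\varphi=\sum_d\rho(d)\varphi(d)$, and let $f$ be the mean-zero solution of $\mathcal Kf=\varphi-\bar\varphi$. The Lipschitz function $\mathcal MF_f-\varphi+\bar\varphi$ vanishes at the vertices, so it is $O(H)$. Equations (19) and (22) give
$$\langle\varphi\rangle=\bar\varphi+O(n^{-1/2}).$$
All test functions depend smoothly on $q$, which ranges over a compact set. The bound is therefore uniform in $\gamma\le\bar\gamma$, and it holds for every limit point. $\square$
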